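# A bundle-free variable metric method below the N² bound for convex functions with small gradient entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A randomized variable metric method is given for minimizing a Lipschitz convex function of $N$ variables with a minimizer in a known ball. It stores one matrix and a fixed number of vectors, aggregates two vectors at a time and solves no quadratic programming subproblem. Its cost is bounded in terms of the metric entropy of the set of gradients, for which an upper bound must be supplied. If the function is the maximum of $M$ affine functions, relative accuracy $\varepsilon$ is reached with probability at least $3/4$ after an expected $N^{3/2}(1+\ln M)^{1/2}$ evaluations, up to factors polylogarithmic in $N/\varepsilon$. The best earlier bound known to us for this kind of storage, that of the ellipsoid method, has order $N^2$. Similar improvements hold for classes of semi-infinite and eigenvalue problems. For arbitrary convex functions our bound remains of order $N^2$.

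**Keywords**

Nonsmooth minimization, convex minimization, variable metric methods, subgradient aggregation, ellipsoid method, complexity

## 1 Introduction

We consider a convex function $f:\mathcal R^N\to\mathcal R$ that has Lipschitz constant $G$ in the Euclidean norm and a minimizer $x^*$ with $|x^*-x_1|\le R$, where $x_1$, $G$ and $R$ are known. One *evaluation* at a point $x$ provides $f(x)$ and a subgradient $g(x)$, where $g$ is a fixed measurable selection. Given $\varepsilon\in(0,GR)$, we seek a point at which $f$ exceeds $f^*=f(x^*)$ by at most $\varepsilon$. We write

$$L=\lceil\ln(NGR/\varepsilon)\rceil+30 .$$

Methods that keep a bundle of order $N$ linearizations can solve this problem with $O(NL)$ evaluations (Vaidya 1996). They can do so with $O(N^2)$ operations per evaluation (Jiang, Lee, Song and Wong 2020; for a deterministic method see [19]).

Variable metric (VM) methods try to replace the bundle by a matrix. Lukšan and Vlček 1998 showed that null steps, rank-one updates and the aggregation of three subgradients suffice for global convergence. Their proof gives no rate, and the matrix enters it only through upper and lower bounds. Another globally convergent framework is due to Curtis, Robinson and Zhou 2020. The unmodified BFGS method is often fast on nonsmooth problems (Lewis and Overton 2013), but it can fail on convex ones (Xie 2026).

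Consider methods that keep only a matrix and a fixed number of vectors, and whose cost is logarithmic in $1/\varepsilon$. The best guarantee known to us for such a method is still the $O(N^2L)$ iterations of the ellipsoid method (Nemirovski and Yudin 1983, Shor 1985, Rodomanov and Nesterov 2023). Is the extra factor $N$ the price of discarding the bundle?

We show that it is not, for a large class of functions. Let $\mathcal N$ be the least number of sets of diameter at most $e^{-20L}G$ needed to cover the gradients of $f$ at its points of differentiability in the cube $|x-x_1|_\infty\le3R$. The method is given an *entropy bound* $E$ with

$$\ln(NL\,\mathcal N)\le E\le 22NL. \tag{1.1}$$

The value $22NL$ is always admissible, since $\mathcal N\le(1+4e^{20L})^N$. We prove that the method succeeds with probability at least $3/4$, and that its expected number of iterations is

$$O\Big(NL\sqrt{NE\ln L+L}\Big). \tag{1.2}$$

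An iteration takes $O(N^2)$ operations and one line search, which uses $O(L)$ evaluations on average.

For a maximum of $M$ affine functions we have $\mathcal N\le M$. If $M$ and $GR/\varepsilon$ are polynomial in $N$, the number of evaluations is therefore $N^{3/2}$ up to logarithmic factors. The exponent stays below 2 as long as $\ln M\le N^{1-c}$ for a fixed $c>0$.

The result has three limitations. For arbitrary convex functions, (1.2) does not improve on the ellipsoid method. The cutting plane methods mentioned above, which do keep a bundle, need fewer evaluations. Finally, we work in exact real arithmetic and make no effort to reduce the constants.

Several ideas come from earlier work.

- The organization into null and descent steps, with a matrix that can only decrease in null steps, follows Lukšan and Vlček 1998.
- The update is the space dilation of Shor 1985, not a secant update.
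- Short nonnegative combinations of normals are used to justify a change of metric in Hoberg and Rothvoss 2017 and in Dadush, Végh and Zambelli 2020.
- Our random stepsize is that of the bouncy particle sampler (Peters and de With 2012; Bouchard-Côté, Vollmer and Doucet 2018). Our random aggregation is a direction change from Michel, Durmus and Sénécal 2020. Their invariance properties for a fixed metric are known.
- Random weights keep a sum of vectors short in Alweiss, Liu and Sawhney 2021, where the vectors are fixed in advance.
- Paying for adaptive choices by counting their descriptions is a device used, for example, in Dwork et al. 2015.

Our contribution is to show that the aggregate subgradient stays short even though the metric is built from the trajectory itself, and to derive (1.2) from this fact.

Section 2 describes the method, and Section 3 proves (1.2). Section 4 treats the line search and the total cost. Section 5 gives examples.

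## 2 Derivation of the method

Replace $f(x)$ by $(f(x_1+Rx)-f(x_1))/(GR)$ and $\varepsilon$ by $\varepsilon/(GR)$. Then $x_1=0$, $f(0)=0$, $G=R=1$, $f^*\in[-1,0]$ and $\varepsilon<1$. We set $n=N+1$ and $|p|_H=(p^THp)^{1/2}$. The inequality $e^L\ge10^{13}N/\varepsilon$ will be used without comment.

The method maintains an interval $[v-\delta/2,v+\delta/2]\subset[-1,0]$ that is intended to contain $f^*$. It works in homogeneous coordinates $y=(u,s)\in\mathcal R^N\times\mathcal R$. Let $\chi(y)=4\sqrt N(|u|_\infty-2s)$ and

$$h_v(y)=\begin{cases}\max[\,s(f(u/s)-v),\ \chi(y)\,]&\text{if }|u|_\infty<3s,\\ \chi(y)&\text{otherwise.}\end{cases} \tag{2.1}$$

We call $y$ *successful* if $|u|_\infty<3s$ and $f(u/s)\le v+\delta/4$. If $h_v(y)>\chi(y)$, we set

$$a_v(y)=(g(x),\ \beta(x)-v),\qquad x=u/s,\quad \beta(x)=f(x)-g(x)^Tx. \tag{2.2}$$

Otherwise $a_v(y)$ is the gradient of one of the $2N$ linear pieces of $\chi$ that is active at $y$. One evaluation gives both $h_v(y)$ and $a_v(y)$.

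Matrix updates use a rounded version $\hat a$ of $a=a_v(y)$. At the start we draw a uniformly random translate of the cubic grid in $\mathcal R^n$ with mesh $e^{-17L}/\sqrt n$. In the case (2.2), $\hat a$ is obtained by replacing $(g(x),\beta(x))$ with the nearest grid point. In the other case $\hat a=a$. Thus $|\hat a-a|\le e^{-17L}$.

The state of the method consists of a trial point $y$, an aggregate subgradient $p$ and a positive definite matrix $H$. The search direction is $d=-Hp$. We define the *energy*

$$\Phi(y,p)=h_v(y)+\tfrac12|p|_H^2 .$$

The line search considers $\varphi(t)=h_v(y+td/|d|)$ and draws a stepsize $t>0$ with

$$\Pr(t>t_0)=\exp\Big(-\int_0^{t_0}[\varphi'(t')]_+\,dt'\Big). \tag{2.3}$$

The aggregation with a vector $a\ne0$ uses a standard exponential random number $\xi$ and replaces $p$ by $p+\lambda a$, where

$$\lambda=\frac{\sqrt{2\xi}\,|a|_H-a^THp}{|a|_H^2}. \tag{2.4}$$

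The two operations have the same form: $\Phi$ is minimized along a line, and the minimum is then overshot by an exponentially distributed amount. Without the overshoot we would have a conjugate subgradient scheme resembling that of Wolfe 1975.

The matrix is changed by the symmetric rank-one update

$$H^+=H-\frac{\eta}{1+\eta}\,\frac{H\hat a\hat a^TH}{|\hat a|_H^2},\qquad\text{that is,}\qquad (H^+)^{-1}=H^{-1}+\eta\,\frac{\hat a\hat a^T}{|\hat a|_H^2}. \tag{2.5}$$

The reason for this design can be stated informally. Every null step adds a normalized subgradient to $p$ with a weight of order at least one. If $|p|_H$ nevertheless stays below a bound $P$, then about one subgradient in $P$ can be used in (2.5) without losing the minimizer. About $NL$ updates are needed, which gives about $NLP$ iterations. The usual argument guarantees only $P\approx\sqrt j$ after $j$ steps, and this leads back to $N^2$. The random overshoot permits $P\approx\sqrt{NE}$.

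The parameters are

$$\ell=\lceil\ln(64L)\rceil,\quad P=100\sqrt{N\ell E+L},\quad \eta=\frac1{4\ell},\quad \kappa=\frac{\ell}{80P},\quad Q=8L,\quad \tau=e^{-12L}. \tag{2.6}$$

By (1.1), $8\le\ell\le P\le e^{2L}$. All random draws are independent.

**Algorithm 1.**

*Data:* The accuracy $\varepsilon$, the entropy bound $E$ and the parameters (2.6).

*Step 0: Initiation.* Set $\bar x=0$, $v=-1/2$, $\delta=1$, $H=I$ and $k=1$. Draw the grid, a point $y$ uniformly from $[-1,0]^n$, and a standard normal vector $p$.

*Step 1: Start of cycle $k$.* Set $a=a_v(y)$, draw $\xi$ and replace $p$ by $p+\lambda a$ according to (2.4). Set $\Lambda=0$.

*Step 2: Tests.* If $\Phi(y,p)>P^2/2$ (*overflow*), go to Step 6. Otherwise, if $\Lambda\delta\ge16\cdot3^kP$ (*bound step*), replace $(v,\delta)$ by $(v+\delta/8,\,3\delta/4)$ and go to Step 6.

*Step 3: Trial point determination.* Set $d=-Hp$. If $d$ is successful, set $y^+=d$. Otherwise draw $t$ according to (2.3) and set $y^+=y+td/|d|$.

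*Step 4: Descent step.* If $y^+=(u,s)$ is successful, set $\bar x=u/s$, replace $(v,\delta)$ by $(v-\delta/8,\,3\delta/4)$ and go to Step 6.

*Step 5: Null step.* Set $y=y^+$ and $a=a_v(y)$, and draw $\xi$. Call the step *marked* if $\xi\ge\ln(1/\kappa)$. If it is marked and $|a|_H\ge\tau$, update $H$ by (2.5). Compute $\lambda$ by (2.4) with this $\xi$ and the current matrix. Replace $p$ by $p+\lambda a$ and $\Lambda$ by $\Lambda+\lambda$. Go to Step 2.

*Step 6: Stopping criterion and scaling.* If $\delta\le\varepsilon$ or $k=Q$, stop and return $\bar x$. Otherwise replace $(y,p,k)$ by $(y/4,\,p/2,\,k+1)$ and go to Step 1.

An *iteration* is an execution of Step 1 or Step 5, and each iteration is followed by at most one line search. A descent step does not move $y$ to $y^+$. No subgradient is kept after the iteration in which it is used. By construction, at all times

$$f^*\le f(\bar x)\le v+\delta/2 . \tag{2.7}$$

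## 3 Global convergence and complexity of the method

We use the notation

$$\gamma=9\sqrt N,\quad \rho=\frac{\varepsilon}{24\sqrt N},\quad m=120\,nL\ell,\quad z=(x^*,1),\quad B=H^{-1},$$

and $\|y\|=\max[\,|u|_\infty/3,\,|s|\,]$. Note that $|y|\le4\sqrt N\|y\|$ and $m\le e^{2L}$.

**Lemma 1.** *Let $v\in[-1,0]$.*

*(a) The function $h_v$ is convex, positively homogeneous and $\gamma$-Lipschitz, and $a_v(y)\in\partial h_v(y)$. Moreover, $a_v(y)^Tz\le f^*-v$.*

*(b) If $y$ is not successful, then $h_v(y)\ge\delta\|y\|/4$.*

*(c) At the end of every iteration, $h_v(y)\ge\delta\|y\|/6\ge\rho|y|$. If the last iteration of a cycle has data $v,y$ and the next cycle has level $v'$, then $h_{v'}(y/4)\le h_v(y)/2$.*

*Proof.* Let $F(y)$ be the supremum of the linear forms $g(x)^Tu+(\beta(x)-v)s$ over $|x|_\infty\le3$. For these $x$ we have $-6\sqrt N\le\beta(x)-v\le1$. Hence the forms, like the pieces of $\chi$, have norm at most $\gamma$.

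If $|u|_\infty<3s$, then $F(y)=s(f(u/s)-v)$, and the supremum is attained at $x=u/s$. If $|u|_\infty\ge3s\ge0$, then $F(y)\le\sqrt N|u|_\infty+s\le\chi(y)$. If $s<0$, then $F(y)\le\sqrt N|u|_\infty+6\sqrt N|s|\le\chi(y)$. So $h_v=\max[F,\chi]$. This proves (a), since $a_v(y)^Tz\le h_v(z)=f^*-v$.

If $|u|_\infty<3s$, then $\|y\|=s$ and (b) follows from the definition. Otherwise $\chi(y)\ge4\|y\|$.

The first inequality in (c) holds initially and after null steps by (b), and scaling preserves it. A descent step lowers $v$ and $\delta$, so it preserves the inequality too. A bound step is always preceded by a null step, so (b) applies to $y$. Since

$$|h_{v'}(y)-h_v(y)|\le|v'-v|\,\|y\|\le\delta\|y\|/8,$$

we obtain $h_{v'}(y)\ge\delta\|y\|/8=(3\delta/4)\|y\|/6$. The second inequality holds because $\delta>\varepsilon$ in every iteration. Finally, the displayed estimate gives $h_{v'}(y)\le\frac74h_v(y)$ at the end of any cycle. □

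By (b), the line search is used only when $h_v(d)>0$, so the stepsize is finite. Almost surely $\varphi'(t)$ exists and is positive. Therefore, before any update in Step 5,

$$a^THp<0\qquad\text{and}\qquad |p|_H\le P, \tag{3.1}$$

where the second inequality follows from Step 2 and Lemma 1(c).

**Lemma 2.** *Fewer than $m$ updates are performed, and $e^{-27L}I\preceq H\preceq I$ at all times.*

*Proof.* An update multiplies $\det B$ by $1+\eta\ge e^{0.98\eta}$. Since $|\hat a|\le2\gamma$ and $|\hat a|_H\ge\tau/2$, it increases $\mathrm{Tr}(B)$ by at most $\eta e^{25L}$. After $i$ updates, put $x=i\eta/n$. The inequality $(\det B)^{1/n}\le\mathrm{Tr}(B)/n$ gives

$$0.98x\le\ln(1+x)+25L .$$

This forces $x<30L$, that is, $i<m$. Furthermore $\mathrm{Tr}(B)\le n(1+30Le^{25L})\le e^{27L}$. □

In a null step we write $c=a/|a|_H$ and $\hat c=\hat a/|\hat a|_H$, where $H$ is the matrix before the update. Whenever an update is performed,

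$$|c-\hat c|_H\le 2e^{-17L}/\tau\le1/(mP). \tag{3.2}$$

**Lemma 3.** *Almost surely, every null step satisfies $\lambda|a|_H\ge\sqrt\xi$, where $H$ is the matrix before the update. The expected number of iterations is at most $10^4nLP$.*

*Proof.* If there is no update, the first assertion follows from (2.4) and (3.1). Otherwise put $\eta'=\eta/(1+\eta)$ and $\theta=c^TH\hat c$, which lies in $[0,1]$ by (3.2). By (3.1) and (3.2),

$$c^TH^+p=c^THp-\eta'\theta\,\hat c^THp\le(1-\eta'\theta)\,c^THp+\eta'\le\eta' .$$

Also $1/(1+\eta)\le|c|_{H^+}^2\le1$. Hence $\lambda|a|_H\ge\sqrt{2\xi}-\eta\ge\sqrt\xi$, because $\xi\ge1$ in a marked step.

In a marked step without an update we thus have $\lambda\ge1/\tau\ge16\cdot3^QP/\varepsilon$, so the cycle ends. Consequently there are at most $m+Q\le121nL\ell$ marked steps. Each null step is marked with conditional probability $\kappa$. The expected number of iterations is therefore at most $121nL\ell/\kappa+Q\le10^4nLP$. □

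The next lemma shows that the updates are rare enough to keep $z$ short in the metric $B$.

**Lemma 4.** *With probability at least $7/8$, the inequality $f^*\ge v-\delta/2$ holds throughout the run.*

*Proof.* Consider cycle $k$ and put $r=3^k$. Number its null steps $j=1,2,\dots$, and let the index 0 refer to the end of Step 1. Let $\iota_j$ be the indicator that step $j$ is marked, and set

$$X_j=\min[\,1,\ |c_j^Tz|/(2r)\,].$$

This number is determined before $\xi_j$ is drawn. For a fixed $X\in[0,1]$, using $8\kappa\le1$ and $\Pr(\xi\ge1)=1/e$, we get

$$\mathbf E\,e^{X(\iota-8\kappa\sqrt\xi)}\le\mathbf E\,e^{-8\kappa X\sqrt\xi}+\kappa(e^X-1)\le1-8\kappa X\,\frac{1-1/e}{e}+\kappa(e-1)X\le1 .$$

By the maximal inequality for nonnegative supermartingales, with conditional probability at least $1-e^{-\ell}$,

$$\sum_{i\le j}\iota_iX_i\le8\kappa\sum_{i\le j}\sqrt{\xi_i}\,X_i+\ell\qquad\text{for all }j. \tag{3.3}$$

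Since $Qe^{-\ell}\le1/8$, it suffices to prove the assertion when (3.3) holds in every cycle.

Write $R_j=|z|_{B_j}$ and suppose that $R_0\le r$, which is true for $k=1$. We claim that $R_j\le2r$ for every null step $j$ after which neither test of Step 2 ends the cycle.

Assume that $R_i\le2r$ for $i<j$. Then (2.5) gives

$$R_j\le\sqrt{1+\eta}\,R_{j-1}\le3r. \tag{3.4}$$

If there is no overflow after step $j$, then $|p_j|_{H_j}\le P$ and $|p_0|_{H_0}\le P$, so

$$-\sum_{i\le j}\lambda_ia_i^Tz=(p_0-p_j)^Tz\le P(R_0+R_j)\le4Pr. \tag{3.5}$$

By Lemma 1(a) and (2.7), $a_i^Tz\le\delta/2$, and hence $|a_i^Tz|\le\delta-a_i^Tz$. If there is no bound step either, then Lemma 3 and (3.5) give

$$2r\sum_{i\le j}\sqrt{\xi_i}X_i\le\sum_{i\le j}\lambda_i|a_i^Tz|\le\Lambda\delta+4Pr\le20Pr .$$

Now (3.3) yields $\sum_{i\le j}\iota_iX_i\le2\ell$.

In a step $i\le j$ with an update, both $|c_i^Tz|$ and $|\hat c_i^Tz|$ are at most $R_{i-1}\le2r$. By (3.2), $(\hat c_i^Tz)^2\le4r^2(X_i+1/m)$. Summing over the updates, we obtain

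$$R_j^2\le r^2+4\eta r^2(2\ell+1)\le4r^2 .$$

This proves the claim. Together with (3.4), it shows that $|z|_B\le3^{k+1}$ at the end of the cycle, so the argument applies to all cycles.

If the cycle ends with a bound step, then (3.5) holds for its last null step. By Lemma 1(a),

$$\Lambda(f^*-v)\ge\sum_i\lambda_ia_i^Tz\ge-4Pr\ge-\Lambda\delta/4 .$$

Thus $f^*\ge v-\delta/4$, which is the new left end of the interval. No other step moves the left end. □

It remains to show that few cycles end by overflow. For fixed $v$ and $H$, define measures on the pairs $(y,p)$ by

$$d\mu^{\downarrow}_{v,H}=[a^THp]_+\,e^{-\Phi(y,p)}\,dy\,dp,\qquad d\mu^{\uparrow}_{v,H}=[-a^THp]_+\,e^{-\Phi(y,p)}\,dy\,dp,$$

where $a=a_v(y)$. This vector equals $\nabla h_v(y)$ almost everywhere. The arrow shows whether $d=-Hp$ points downhill or uphill. The measures need not be finite.

**Lemma 5.** *Let $\pi$ be a measure on the pairs $(y,p)$.*

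*(a) If $\pi\le\mu^\downarrow_{v,H}$ and $\pi$ is concentrated on $\{h_v(-Hp)>0\}$, then its image under the line search is at most $\mu^\uparrow_{v,H}$.*

*(b) If $\pi\le\mu^\uparrow_{v,H}$ and $H'$ is a fixed matrix with $0\prec H'\preceq H$, then the image of $\pi$ under the aggregation with the matrix $H'$ is at most $\mu^\downarrow_{v,H'}$.*

*(c) If $\pi$ has density at most $e^{-\Phi}$ and is concentrated on $\{|a|_H\ge\theta\}$, where $\theta>0$, then its image under the aggregation is at most $(3/\theta)\mu^\downarrow_{v,H}$.*

*Proof.* Let $\psi$ be a convex function of one variable that has a minimum $\psi^*$ and tends to infinity on the right. Then

$$\int[-\psi']_+\,e^{-\psi}\le e^{-\psi^*},\qquad\text{and}\qquad [\psi']_+\,e^{-(\psi-\psi^*)}\ \text{ is a probability density.} \tag{3.6}$$

(a) Fix $p$ and a line parallel to $d$, and let $\psi$ be the restriction of $\Phi$ to this line. Up to the same constant factor, $\mu^\downarrow_{v,H}$ and $\mu^\uparrow_{v,H}$ have densities $[-\psi']_+e^{-\psi}$ and $[\psi']_+e^{-\psi}$ on it. If the first density does not vanish, then $\psi$ has a minimum, because $h_v(d)>0$. By (2.3), every starting point with $\psi'<0$ leads to the probability density in (3.6). So the image has density at most $[\psi']_+e^{-\psi}$. Fubini's theorem completes the argument.

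(b) Fix $y$ and a line $\{p+\lambda a\}$. Let $\psi$ and $\tilde\psi$ be the energies on it, as functions of $\lambda$, for $H$ and $H'$ respectively. The incoming mass is at most $e^{-\psi^*}$. This is at most $e^{-\tilde\psi^*}$, since $\tilde\psi\le\psi$. Formula (2.4) selects the point with $\tilde\psi'>0$ and $\tilde\psi=\tilde\psi^*+\xi$. This point has the probability density in (3.6) for $\tilde\psi$. So the image has density at most $[\tilde\psi']_+e^{-\tilde\psi}$.

(c) We argue as in (b). The incoming mass is now at most $\int e^{-\psi}d\lambda\le3e^{-\psi^*}/|a|_H$. □

Part (b) permits any decrease of the matrix, but only to a matrix fixed in advance. We shall therefore sum over all possible updates. The rounding makes their number finite.

**Lemma 6.** *With probability at least $15/16$, the grid has the following property. For every $v$, the vector $\hat a$ takes at most $\bar{\mathcal N}=46N\mathcal N$ values outside a null set of points $y$.*

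*Proof.* For almost every $y$ with $|u|_\infty<3s$, the function $f$ is differentiable at $u/s$. Since $\beta(x)=\min_{x'}[f(x')-g(x)^Tx']$, we have

$$|\beta(x)-\beta(x')|\le3\sqrt N\,|g(x)-g(x')|$$

in the cube $|x|_\infty\le3$. The relevant pairs $(g,\beta)$ are thus covered by $\mathcal N$ sets of diameter at most $4\sqrt Ne^{-20L}$, which is at most $1/n$ of the mesh. The coordinates of the grid shift are independent. Hence each set is rounded to at most $(1+1/n)^n\le e$ points on average. By Markov's inequality, at most $44\mathcal N$ grid points occur with probability at least $15/16$. The pieces of $\chi$ add $2N$ values. □

**Lemma 7.** *Fix a grid with the property in Lemma 6, and let $K=2\cdot10^5nLP$. The probability that cycle $Q$ starts within the first $K$ iterations is at most $e^{-L}$.*

*Proof.* The *record* of iteration $j$ states, for each of the iterations $2,\dots,j$, which of the following it was:

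- a null step without an update;
- a null step with an update, together with the vector $\hat a$;
- the start of a cycle, together with the way the preceding cycle ended (descent step, bound step or overflow).

A record determines $H$, $v$, $\delta$, $k$ and the number $q$ of overflows so far. For a fixed record, let $\pi$ be the distribution of $(y,p)$ at the end of iteration $j$, restricted to the event that this record occurs. With $\Theta=e^{12n+15L}$, we prove by induction that

$$\pi\le\Theta^k\,e^{-qP^2/4}\,\mu^\downarrow_{v,H}. \tag{3.7}$$

*First iteration.* On $[-1,0]^n$ we have $h_v\le12n$ and $|a|\ge3$. The density chosen in Step 0 is at most $e^{12n}e^{-\Phi}$, so Lemma 5(c) gives (3.7).

*Null step.* The extended record fixes the new matrix $H'\preceq H$. We apply Lemma 5(a) and then Lemma 5(b) with this matrix. The extended record also prescribes the outcomes of the tests, the decision to update and possibly the value of $\hat a$. Imposing these conditions only removes mass. So (3.7) is preserved.

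*Start of a cycle.* Let $C\mu^\downarrow_{v,H}$ be the bound for the preceding iteration. Its density is at most $C\gamma|p|_He^{-\Phi}$. Let $\Phi'$ be the energy of $(y/4,p/2)$ at the new level $v'$. On the states that occur, Lemma 1(c) gives $\Phi\ge0$ and $\Phi/2\ge\Phi'+|p|_H^2/8$. Consequently,

$$|p|_H\,e^{-\Phi}\le|p|_H\,e^{-|p|_H^2/8}\,e^{-\Phi/2}\,e^{-\Phi'}\le2\,e^{-\Phi/2}\,e^{-\Phi'} .$$

The factor $e^{-\Phi/2}$ is at most 1, and after an overflow it is at most $e^{-P^2/4}$. The scaling multiplies densities by $8^n$.

The new subgradient $a'$ satisfies $a'^Ty'=h_{v'}(y')\ge\rho|y'|$, where $y'=y/4$. So $|a'|_H\ge\rho e^{-13.5L}$ by Lemma 2. Lemma 5(c) now gives (3.7), because

$$8^n\cdot2\gamma\cdot3e^{13.5L}/\rho\le\Theta .$$

This completes the induction.

By Lemma 1(c), $\pi$ is concentrated on the set where $h_v(y)\ge\varepsilon|y|_1/(18n)$. Integrating separately over $y$ and $p$ and using Lemma 2, we find that the $\mu^\downarrow_{v,H}$-measure of this set is at most

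$$\gamma\,(36n/\varepsilon)^n\,\sqrt n\,3^n(\det H)^{-1/2}\le e^{16nL}.$$

Now consider records of length at most $K$ that end with the start of cycle $Q=8L$. Since $(3/4)^{4L}\le\varepsilon$, fewer than $4L$ of the preceding cycles have changed $\delta$. Hence $q\ge4L$. Each such record therefore has probability at most $\Theta^Qe^{16nL-LP^2}$.

Such a record is specified by the positions and contents of fewer than $m$ updates and fewer than $Q$ starts of cycles. The number of these records is thus at most

$$(K\bar{\mathcal N}+1)^m(3K)^Q\le(2K\bar{\mathcal N})^{121nL\ell}.$$

From (1.1) and (2.6) we get $E\ge\ln30$ and $\ln P\le5+E$. So

$$\ln(2K\bar{\mathcal N})\le17.5+2E+\ln P\le10E .$$

Using $n\le2N$, we conclude that the logarithm of the probability in question is at most

$$1210\,nL\ell E+8L(12n+15L)+16nL-LP^2\le L\,(2420N\ell E+224N+120L-P^2)\le-L.\qquad□$$

**Theorem 1.** *Let $f$ be convex and $G$-Lipschitz with a minimizer within distance $R$ of $x_1$. Let $0<\varepsilon<GR$, and let $E$ satisfy (1.1). Then, with probability at least $3/4$, Algorithm 1 returns a point $\bar x$ with $f(\bar x)\le f^*+\varepsilon$. It performs $O(NL\ln L)$ matrix updates, and its expected number of iterations is*

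$$O\Big(NL\sqrt{NE\ln L+L}\Big).$$

*The implied constants are absolute.*

*Proof.* The counts follow from Lemmas 2 and 3. By Markov's inequality, more than $K$ iterations occur with probability at most $1/20$. Exclude this event and the exceptional events of Lemmas 4, 6 and 7. Their total probability is at most

$$1/20+1/8+1/16+e^{-L}<1/4 .$$

On the remaining event, cycle $Q$ never starts, so the algorithm stops with $\delta\le\varepsilon$. Lemma 4 and (2.7) give $f(\bar x)-f^*\le\delta$. □

Taking the best result of $i$ independent runs reduces the probability of failure to $4^{-i}$.

## 4 Implementation

Apart from the line search, an iteration needs a fixed number of products with $H$ and at most one rank-one update. The matrix $B$ is never formed.

We now show that (2.3) can be sampled exactly. Let $\bar d=d/|d|$ and

$$\sigma(t)=[a_v(y+t\bar d)^T\bar d\,]_+ .$$

This function is nondecreasing, is bounded by $\gamma$, and equals $[\varphi']_+$ almost everywhere. The required stepsize is the first point of a Poisson process with rate $\sigma$. We generate it by thinning (Lewis and Shedler 1979).

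**Algorithm 2.**

*Step 0: Initiation.* Set $t=0$ and $b=(2\gamma|y|+2)/h_v(\bar d)$.

*Step 1: Bound for the rate.* Compute $\bar\sigma=\sigma(t+b)$. If $\bar\sigma b>1$, halve $b$ and repeat Step 1.

*Step 2: Proposal.* Draw an exponential number $\zeta$ with rate $\bar\sigma$, where $\zeta=\infty$ if $\bar\sigma=0$. If $\zeta\ge b$, increase $t$ by $b$ and go to Step 1.

*Step 3: Acceptance.* Increase $t$ by $\zeta$. With probability $\sigma(t)/\bar\sigma$, return $t$. Otherwise go to Step 1.

**Lemma 8.** *Whenever it is called by Algorithm 1, Algorithm 2 returns a stepsize with the distribution (2.3). Its conditional expected number of evaluations is $O(L)$.*

*Proof.* In each pass through Step 2, the constant $\bar\sigma$ majorizes $\sigma$ on $[t,t+b]$. Proposals arrive at rate $\bar\sigma$ and are accepted with probability $\sigma/\bar\sigma$. Acceptances therefore occur at rate $\sigma$, whatever the earlier passes were. This proves (2.3).

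Let $b_0$ be the initial value of $b$. By Lemma 1 and the overflow test, $h_v(\bar d)\ge\rho$ and $|y|\le P^2/(2\rho)$. Hence $b_0\le e^{7L}$. A halving requires $b>1/\gamma$, so there are $O(L)$ halvings. Moreover,

$$\varphi(b_0)\ge b_0h_v(\bar d)-\gamma|y|\ge\varphi(0)+2 .$$

Thus $b_0\sigma(b_0)\ge2$, and the first action is a halving.

Suppose that a halving has just produced the value $b$ at the position $t_0$. Then $\sigma>1/(2b)$ beyond $t_0+2b$, so the expected remaining distance to the accepted point is at most $4b$. Each pass through Step 2 with this $b$ advances $t$ by $\min[\zeta,b]$. Since $\bar\sigma b\le1$, this advance has conditional mean at least $(1-1/e)b$. The expected number of such passes is therefore at most $4/(1-1/e)<7$. Each pass uses at most two evaluations. □

**Theorem 2.** *Under the assumptions of Theorem 1, let $J=NL\sqrt{NE\ln L+L}$. Algorithms 1 and 2 store one symmetric matrix of order $N+1$ and a fixed number of vectors and scalars. In expectation they use $O(JL)$ evaluations and $O(J(N^2+NL))$ other operations. Here a scalar square root, a rounding or a scalar random draw counts as one operation.*

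*Proof.* Combine Theorem 1 with Lemma 8, and note that each evaluation inside the line search requires $O(N)$ further operations. □

## 5 Examples

We evaluate the bound for several classes of problems; no numerical experiments are reported. In each case we assume a minimizer within distance $R$ of $x_1$.

*Piecewise linear functions.* If $f$ is the maximum of $M$ affine functions, then $\mathcal N\le M$. The method needs only an upper bound for $M$, not a list of the pieces. For $L\le N$, the expected number of iterations is

$$O\Big(N^{3/2}L\sqrt{\ln(NM)\,\ln L}\Big).$$

This class contains discrete Chebyshev approximation and the minimization of the largest violation in a system of linear inequalities.

*Semi-infinite minimax problems.* Let $f(x)=\max\{\alpha(w)^Tx+\alpha_0(w)\mid w\in[0,1]^r\}$. Assume that $\alpha_0$ is continuous, $|\alpha|\le G$ and $|\alpha(w)-\alpha(w')|\le e^LG|w-w'|_\infty$. Every gradient of $f$ is a value of $\alpha$. Subdividing the cube gives $\ln\mathcal N=O(rL)$.

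*Largest eigenvalue.* Let $f(x)=\lambda_{\max}(A_0+\sum_ix_iA_i)$ with symmetric matrices of order $r$. Take for $G$ the largest spectral norm of $\sum_ix_iA_i$ over $|x|=1$. Every gradient has the form $(w^TA_iw)_{i=1}^N$ with $|w|=1$, and this vector is $2G$-Lipschitz in $w$. Covering the unit sphere gives $\mathcal N\le(1+8e^{20L})^r$.

Table 1 collects the results. The bound for the ellipsoid method is $N^2$ in every row.

| Function | Expected evaluations |
|---|---|
| maximum of polynomially many affine functions | $N^{3/2}$ |
| maximum of $M\ge2$ affine functions | $N^{3/2}(\ln M)^{1/2}$ |
| semi-infinite minimax, $r$ fixed | $N^{3/2}$ |
| largest eigenvalue, matrices of order $r$ | $N^{3/2}r^{1/2}$ |
| largest eigenvalue, $r=O(\sqrt N)$ | $N^{7/4}$ |
| arbitrary Lipschitz convex function | $N^2$ |

Table 1. Bounds from Theorem 2, with factors polynomial in $L$ omitted

The entropy of the gradients enters the proof only through the number of possible updates in Lemma 7. We do not know whether this dependence can be removed, or whether the exponent $3/2$ can be lowered for methods without a bundle.
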